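# The High-Accuracy Capacity of General Coded Computing for Analytic Functions in a Probabilistic Straggler Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

In general coded computing, $N$ servers evaluate a black-box function on $K$ inputs, and each server straggles independently with probability $p$. Existing analyses bound the error of particular codes. We determine the error exponent of the best code for bounded analytic functions. The inputs lie in a Euclidean unit ball of arbitrary dimension, the function is holomorphic and bounded by one on the complex ball of radius $R>1$, and the servers evaluate it exactly at complex points. Let $s$ be the positive root of $e^s=1+R^2s$. For $1\ll N/K\ll\ln K$, the smallest worst-case squared error that can be guaranteed on all outputs, at any fixed confidence level, is
$$\exp\big(-(1+o(1))(1-p)\,s\,N/K\big).$$
The capacity at accuracy $\varepsilon$ is therefore asymptotic to $(1-p)s/(2\ln(1/\varepsilon))$ as $\varepsilon\to0$. The converse covers all one-round schemes, including those with nonlinear encoders and decoders. For the expected average error, as $K$ and $N/K$ grow, we show that the same exponent is optimal when $s+R^{-2}\ge p^{-1/(1-p)}$, and that codes on short blocks beat it when $s+R^{-2}<1+1/p$.

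## I. Introduction

Coded computing protects a distributed computation against slow servers, or *stragglers*, by having the servers work on combinations of the inputs. Its classical theory concerns the exact recovery of polynomials [1], [2], and it comes with converses. For example, the Lagrange code has the optimal recovery threshold for multilinear functions among linear encoders [1].

General coded computing gives up algebraic structure and accepts approximate results. The Berrut code BACC [3] and the spline code LeTCC [4] both pass a curve through the batch and sample the function along it. Moradi and Maddah-Ali [5] analyzed these codes under independent stragglers. For a fixed batch and a twice differentiable function, they obtained high-probability squared errors of $\mathcal O(\log^3N/N^3)$ for LeTCC and $\mathcal O(\log^4N/N^2)$ for BACC. The first rate also holds for the expected loss [6], and reordering the batch improves the code empirically [7].

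These results do not say what the best code can do. For a fixed batch they are eventually overtaken by replication, which is exact except with probability at most $Kp^{\lfloor N/K\rfloor}$. Replication, however, needs about $\log_{1/p}K$ servers per input. This leads to a question of capacity: *how many servers per input are needed to compute every output of a large batch to accuracy $\varepsilon$?*

Smoothness alone does not give a finite answer in high dimension. In a large, well-separated batch with bounded redundancy, some input loses all the servers near it, and a bump function can hide there. We therefore study bounded analytic functions, whose values at one place constrain their values everywhere.

For this class we find the answer as $\varepsilon\to0$, including the leading constant, for every straggler probability and every radius of analyticity $R>1$ (Theorem 1 and Corollary 1). For the average loss used in [5], [6], we find the exact exponent under an explicit condition on $p$ and $R$, and show that a nearly identical condition is necessary for that formula (Theorem 2). To our knowledge, these are the first sharp exponents in general coded computing that hold against all encoders.

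The optimal code combines the encoder of analog Lagrange coded computing [8] with Osipenko's recovery formula [9]. Its new ingredient is a grouping of the batch, related to metric Ramsey theorems [10]. Our main contribution is the converse. It uses Pick matrices and Blaschke–Potapov factors of the ball, which are standard [11], [12], and follows a potential through rank-one updates, in the spirit of [13]. We also use the classical change-of-measure [14] and blowing-up [15] arguments.

Section II gives background and Section III formulates the problem. Section IV states the results, Section V sketches their proofs, and Section VI gives numerical values. Complete proofs are in the Appendix.

**Notations:** Vectors in $\mathbb C^d$ are bold, and $z_k$ is the $k$-th coordinate of $\mathbf z$. The norm $\|\cdot\|$ is Euclidean, and $\langle\cdot,\cdot\rangle$ is linear in its first argument. We write $[n]=\{1,\dots,n\}$, $q=1-p$, $r=1/R$ and $\lambda=N/K$.

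## II. Preliminaries

### A. Coded Computing with a Black-Box Function

Fix $R>1$. Let $\mathcal A_R$ be the set of holomorphic functions $f$ on $\{\mathbf z\in\mathbb C^d:\|\mathbf z\|<R\}$ with $|f|\le1$. A master node holds a batch $\mathbf x_1,\dots,\mathbf x_K$ with $\|\mathbf x_k\|\le1$, and knows only that $f\in\mathcal A_R$. A *scheme* has three stages.

1. **Encoding:** The master chooses $N$ points of the domain, called *queries*, as an arbitrary function of the batch.
2. **Computing:** Each server evaluates $f$ at its query. It responds with probability $q\in(0,1)$, independently of the others. The set of responding servers is $\mathcal F$.
3. **Decoding:** The master forms estimates $\hat f_1,\dots,\hat f_K$ as an arbitrary function of the batch, of $\mathcal F$, and of the responses.

The queries need not lie on a curve.

### B. Automorphisms of the Ball

For $\mathbf z$ in the open unit ball, let $P_{\mathbf z}$ be the orthogonal projection onto $\mathbb C\mathbf z$. The map
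$$\varphi_{\mathbf z}(\mathbf x)=\frac{\mathbf z-P_{\mathbf z}\mathbf x-\sqrt{1-\|\mathbf z\|^2}\,(\mathbf x-P_{\mathbf z}\mathbf x)}{1-\langle\mathbf x,\mathbf z\rangle}$$
is an automorphism of the ball that vanishes at $\mathbf z$. By [16, Theorem 2.2.2],
$$1-\langle\varphi_{\mathbf z}(\mathbf x),\varphi_{\mathbf z}(\mathbf y)\rangle=\frac{(1-\|\mathbf z\|^2)(1-\langle\mathbf x,\mathbf y\rangle)}{(1-\langle\mathbf x,\mathbf z\rangle)(1-\langle\mathbf z,\mathbf y\rangle)}.\tag{1}$$
These formulas give
$$\|\varphi_{\mathbf z}(\mathbf x)\|=\|\varphi_{\mathbf x}(\mathbf z)\|\ge\tfrac12\sqrt{1-\|\mathbf x\|^2}\;\|\mathbf z-\mathbf x\|.\tag{2}$$

## III. Problem Formulation

For a set $\mathcal F$ of responding servers, define the maximal and average losses
$$\mathcal M_{\mathcal F}=\sup_{f\in\mathcal A_R}\max_k|\hat f_k-f(\mathbf x_k)|^2,\qquad \mathcal L_{\mathcal F}=\sup_{f\in\mathcal A_R}\frac1K\sum_k|\hat f_k-f(\mathbf x_k)|^2 .$$
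As in [5], one event for the stragglers must serve every function in the class. We study three quantities.

- $\mathcal M^*_\delta(N,K)$ is the infimum of all $t$ such that, for every dimension and batch, some scheme has $\Pr(\mathcal M_{\mathcal F}\le t)\ge1-\delta$.
- $\mathcal L^*(N,K)$ is the supremum, over dimensions and batches, of the infimum of $\mathrm E\,\mathcal L_{\mathcal F}$ over schemes.
- The *capacity* $\mathsf{Cap}(\varepsilon)$ is the supremum of the rates $K/N$ at which $\Pr(\mathcal M_{\mathcal F}\le\varepsilon^2)\to1$ is achievable as $K\to\infty$, uniformly over dimensions and batches.

## IV. Main Results

Let $s=s(R)$ be the unique positive solution of
$$e^s=1+R^2s.\tag{3}$$
The convex function $x-\ln(1+R^2x)$ vanishes at $0$ and $s$. Its slope $1-R^2e^{-s}$ at $s$ is therefore positive, so $s>\ln R^2$. As $R\to\infty$, we have $s=\ln R^2+\ln\ln R^2+o(1)$.

**Theorem 1.** *Fix $R>1$, $p,\delta\in(0,1)$ and $\eta>0$.*

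*(a) Let $K\to\infty$ with $N/K$ bounded away from zero. There are schemes for which*
$$\mathcal M_{\mathcal F}\le e^{-(qs-\eta)N/K}$$
*with probability tending to one, uniformly over dimensions and batches.*

*(b) There are constants $c,C,K_0>0$ such that, for $K\ge K_0$ and $N/K\le c\ln K$,*
$$\mathcal M^*_\delta(N,K)\ge e^{-(qs+\eta)N/K-C}.$$

*In particular, if $N/K\to\infty$ and $N/K=o(\ln K)$, then $\ln\mathcal M^*_\delta=-(1+o(1))\,qs\,N/K$.*

**Corollary 1.** *For $R>1$ and $p,\varepsilon\in(0,1)$,*
$$\mathsf{Cap}(\varepsilon)\ge\frac{(1-p)\,s(R)}{2\ln(1/\varepsilon)},$$
*and the ratio of the two sides tends to one as $\varepsilon\to0$.*

**Remark 1.** A logarithmic restriction on $N/K$ in part (b) is necessary. Replication gives $\mathcal M^*_\delta=0$ once $\lfloor N/K\rfloor\ge\log_{1/p}(K/\delta)$.

The average loss tolerates a few inaccurate outputs, and this can change the exponent. For $m\ge2$, put
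$$S_m(\gamma)=\frac1m\sum_{j=0}^{m-1}e^{j\gamma},\qquad E_m=-m\ln\big(p+qe^{-\gamma_m}\big),$$
where $\gamma_m>0$ solves $S_m(\gamma_m)=R^2$. The number $E_m$ is achieved by coding blocks of $m$ inputs, and $E_m\to qs$ as $m\to\infty$.

**Theorem 2.** *Fix $R>1$ and $p\in(0,1)$. Let $K\to\infty$ and $N/K\to\infty$ at any relative speed. Let $\underline E$ and $\overline E$ be the lower and upper limits of $-\frac KN\ln\mathcal L^*(N,K)$. Then*
$$\max\Big\{\sup_{m\ge2}E_m,\ \ln\frac1p\Big\}\le\underline E\le\overline E\le\max\Big\{qs,\ \ln\frac1p+q\ln R^2\Big\}.\tag{4}$$

*(a) If $s+R^{-2}\ge p^{-1/q}$, then $\underline E=\overline E=qs$.*

*(b) If $s+R^{-2}<1+1/p$, then $E_m>qs$ for some finite $m$, and hence $\underline E>qs$.*

**Remark 2.** As $p\to0$, we have $p^{-1/q}=1/p+\ln(1/p)+o(1)$. The two thresholds are thus asymptotically equal, and for large $R$ the transition occurs at $p\sim1/s(R)$. Outside case (a) we do not determine the exact exponent, but the two sides of (4) are always within a factor of two.

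**Remark 3.** The converses hold in every dimension $d\ge K$, with an orthonormal batch. They apply in particular to schemes with real queries. Our code uses complex queries, as in [8], and we do not know whether real queries can attain $s$. We assume exact arithmetic and make no claim about numerical stability. Non-analytic functions, such as ReLU networks, are not covered.

## V. Proof Sketch

**(I) Achievability.** Almost all of a large batch can be split into blocks of $m$ inputs whose pairwise inner products are nearly equal. We interpolate each block at $m$ equally spaced points on the circle of radius $e^{-\gamma/2}$. On the unit circle, the squared norm of this curve is at most about $S_m(\gamma)$. Each response from near the center of the disc multiplies all $m$ squared error bounds by about $e^{-\gamma}$. Since $S_m(\sigma/m)\to(e^\sigma-1)/\sigma$, the total gain $\sigma=m\gamma$ per response can approach $s$ before the curve leaves the domain.

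**(II) The cost of one response.** For the converse, we build a bounded function that vanishes at the answered queries, one query at a time. Its values on an orthonormal batch define a Pick matrix $G$, and each query subtracts a rank-one matrix from $G$.

Suppose that a query has only small coordinates and lowers $\sum_k\ln G_{kk}$ by $\sigma$. We show that it lowers $\ln\det G$ by at most about $\ln(1+R^2\sigma)$. These two potentials always differ by at most $K\ln R^2$. In the long run, therefore, $\sigma\le\ln(1+R^2\sigma)$, that is, $\sigma\le s$.

**(III) Localized queries.** A query that concentrates on a few inputs can gain more than $s$, as replication shows. Such a gain is exposed to the failure of a few servers, and we account for this with a separate change of measure for each input. Two devices make the argument uniform in $K$. A convexity property lets us average the one-query bound over queries of the same shape. A random coloring of the inputs then separates the local gains from the others.

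## VI. Numerical Illustration

The following values are evaluations of the formulas. For $R=2$ and $R=10$, the constant $s$ is about $2.337$ and $6.475$.

With $R=10$, the average loss has exponent exactly $qs$ for all $p\ge0.25$, and a strictly larger exponent for all $p\le0.18$. At $p=0.3$, the optimal exponent is $4.53$, compared with $1.20$ for replication. At $p=0.1$, blocks of six inputs give $E_6\approx5.99$, which lies between $qs\approx5.83$ and the upper bound $6.45$. These statements are asymptotic, and our grouping lemma requires very large batches.

## Appendix: Formal Proofs

### A. The Code

**Lemma 1.** *Let $m\ge2$ and $\eta\in(0,1)$. Every collection $X$ of at least $(8m)^{1+\eta^{-2}}$ vectors in the closed unit ball contains $m$ members that satisfy, for some $\kappa\in[0,1]$,*
$$|\langle\mathbf x_j,\mathbf x_k\rangle-\kappa|\le3\eta\qquad(j\ne k).\tag{5}$$

*Proof.* Take the largest integer $i\ge0$ for which some $Y\subseteq X$ with $|Y|\ge(8m)^{-i}|X|$ lies in a ball of squared radius $1-i\eta^2$. Then $i\le\eta^{-2}$, so $|Y|\ge8m$. By projecting the center $\mathbf o$ of this ball onto the unit ball, we may assume $\|\mathbf o\|\le1$.

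Let $\mathbf v$ be a unit vector. The members of $Y$ with $\operatorname{Re}\langle\mathbf x-\mathbf o,\mathbf v\rangle\ge\eta$ lie within squared distance $1-(i+1)\eta^2$ of $\mathbf o+\eta\mathbf v$. By maximality of $i$, there are fewer than $|Y|/(8m)$ of them. Now multiply $\mathbf v$ by the four fourth roots of unity. It follows that, for any $\|\mathbf w\|\le1$, fewer than $|Y|/(2m)$ members satisfy $|\langle\mathbf x-\mathbf o,\mathbf w\rangle|\ge\sqrt2\eta$.

We can therefore choose distinct members $\mathbf x_1,\dots,\mathbf x_m$ successively so that $|\langle\mathbf x_k-\mathbf o,\mathbf w\rangle|<\sqrt2\eta$ for all $\mathbf w\in\{\mathbf o,\mathbf x_1,\dots,\mathbf x_{k-1}\}$. Then (5) holds with $\kappa=\|\mathbf o\|^2$. ∎

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\mathbf x_1,\dots,\mathbf x_m$ lie in the closed unit ball and satisfy (5). Let $\nu\in(0,1)$, and let $\gamma>0$ satisfy*
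$$S_m(\gamma)+C_0\,\eta\,e^{m\gamma}\ln^2m<R^2.\tag{6}$$
*Then, for every $n$, there is a scheme with $n$ servers such that, for all $\mathcal F$, $k$ and $f\in\mathcal A_R$,*
$$|\hat f_k-f(\mathbf x_k)|^2\le\exp\Big(-\frac{1-\nu}{1+\nu}\,\gamma\,|\mathcal F|\Big).$$

*Proof.* Put
$$\alpha_k=e^{-\gamma/2}e^{2\pi\mathrm ik/m},\qquad \ell_k(\zeta)=\frac1m\sum_{j=0}^{m-1}(\zeta/\alpha_k)^j,\qquad \mathbf u(\zeta)=\sum_k\ell_k(\zeta)\mathbf x_k .$$
Then $\mathbf u(\alpha_k)=\mathbf x_k$ and $\sum_k\ell_k=1$. On $|\zeta|=1$, Parseval's identity gives $\sum_k|\ell_k|^2=S_m(\gamma)\ge1$.

On the circle through the $\alpha_k$, we have $|\ell_k|\le\min\{1,2/(m|\zeta/\alpha_k-1|)\}$, so $\sum_k|\ell_k|=\mathcal O(\ln m)$. Apply the maximum principle to $\sum_k|\ell_k(\zeta)/\zeta^{m-1}|$ outside that circle. It gives $\sum_k|\ell_k|=\mathcal O(e^{m\gamma/2}\ln m)$ on $|\zeta|=1$. There, by (5) and (6),
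$$\|\mathbf u\|^2\le\kappa+(1-\kappa)S_m(\gamma)+3\eta\Big(\sum_k|\ell_k|\Big)^2<R^2 .$$
Thus $g=f\circ\mathbf u$ is holomorphic near the closed unit disc and is bounded by one on it.

Server $v$ receives $\mathbf u(\beta_v)$, where $\beta_v=\nu e^{-\gamma/2}e^{2\pi\mathrm iv/n}$. Let $B(\zeta)=\prod_{v\in\mathcal F}(\zeta-\beta_v)/(1-\bar\beta_v\zeta)$. Following [9], decode by
$$\hat f_k=\sum_{v\in\mathcal F}\frac{(1-|\alpha_k|^2)\,B(\alpha_k)}{B'(\beta_v)(\alpha_k-\beta_v)(1-\bar\alpha_k\beta_v)}\;g(\beta_v).$$
The residue theorem gives
$$g(\alpha_k)-\hat f_k=B(\alpha_k)\int_{|\zeta|=1}\frac{g(\zeta)}{B(\zeta)}\,\frac{1-|\alpha_k|^2}{|\zeta-\alpha_k|^2}\,\frac{|d\zeta|}{2\pi},$$
so the error is at most $|B(\alpha_k)|$.

Finally, the function $\beta\mapsto-\ln|(\alpha_k-\beta)/(1-\bar\beta\alpha_k)|^2$ is positive and harmonic on $|\beta|<|\alpha_k|$, and equals $\gamma$ at $0$. By Harnack's inequality, it is at least $\frac{1-\nu}{1+\nu}\gamma$ at every $\beta_v$. ∎

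**The full scheme.** Let $m$ be fixed, or let $m=\lceil\ln^2K\rceil$. Apply Lemma 1 repeatedly with $\eta=(\ln\ln K)^{-3}$. This splits the batch into blocks satisfying (5) and at most $\exp(\mathcal O((\ln\ln K)^7))=K^{o(1)}$ leftover inputs.

Give each block and each leftover input $n$ servers. When $m\lambda\to\infty$, we can take $n=(1-o(1))m\lambda$. Code the blocks by Lemma 2 and replicate the leftover inputs, returning $0$ for a leftover input with no response. Since $\eta\ln^2m\to0$, condition (6) holds for large $K$ whenever $m\gamma$ is bounded and $S_m(\gamma)$ stays below $R^2$ by a fixed amount.

### B. The Cost of One Response

For the converse, rescale the domain to the unit ball of $\mathbb C^K$ and take the batch $\mathbf x_k=r\mathbf e_k$. If $d>K$, use functions that ignore the other coordinates. We identify servers with their queries, counted with multiplicity. For a set $Z$ of queries, define
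$$\Gamma_k(Z)=-\ln\sup\{|f(\mathbf x_k)|^2:\ f\text{ holomorphic},\ |f|\le1,\ f|_Z=0\}.$$
This quantity increases with $Z$. Multiplying functions shows that $\Gamma_k(Z\cup Z')\le\Gamma_k(Z)+\Gamma_k(Z')$.

If $f$ vanishes on $\mathcal F$, the decoder cannot distinguish $f$ from $-f$. Moreover, if $f_1,\dots,f_K$ are bounded by one and vanish on $\mathcal F$, the same holds for $\sum_kz_k^2f_k(\mathbf z)$, whose value at $\mathbf x_k$ is $r^2f_k(\mathbf x_k)$. Hence every scheme satisfies
$$\mathcal M_{\mathcal F}\ge\max_ke^{-\Gamma_k(\mathcal F)},\qquad \mathcal L_{\mathcal F}\ge\frac{r^4}K\sum_ke^{-\Gamma_k(\mathcal F)}.\tag{7}$$

For $\|\mathbf z\|<1$ and $\gamma\in[0,\infty)^K$, put $\epsilon_k=1-e^{-\gamma_k}$ and $w_k=R(1-\theta)+\theta z_k$, and define
$$\psi(\theta)=1-\theta^2(1-\|\mathbf z\|^2)-\sum_k\epsilon_k|w_k|^2,\qquad \Psi_{\mathbf z}(\gamma)=\max_{\theta\in\mathbb R}\psi(\theta).$$

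**Lemma 3.** *The function $\Psi$ has the following properties.*

1. *$\Psi_{\mathbf z}(\gamma)\ge\sum_ke^{-\gamma_k}|z_k|^2$.*
2. *$\Psi_{\mathbf z}(\gamma)\ge1/(1+R^2A)$, where $A=\sum_{z_k\ne0}(e^{\gamma_k}-1)+\sum_{z_k=0}\gamma_k$.*
3. *$\ln\Psi_{\mathbf z}$ is convex in $\gamma$.*
4. *If $\max_k|z_k-y_k|\le\omega$ and $\|\mathbf z\|^2\ge\|\mathbf y\|^2-2\omega^2$, then*
$$\Psi_{\mathbf y}(\gamma)-\Psi_{\mathbf z}(\gamma)\le\frac{2R}{R-1}\,\omega\sqrt{2+\|\gamma\|_1}.$$

*Proof.* (1) The right side equals $\psi(1)$.

(2) Put $a=R(1-\theta)$, so that
$$\psi(\theta)=1-\theta^2+\sum_k\big(|\theta z_k|^2-\epsilon_k|a+\theta z_k|^2\big).$$
By Cauchy–Schwarz, the $k$-th term is at least $-a^2\epsilon_k/(1-\epsilon_k)=-a^2(e^{\gamma_k}-1)$. If $z_k=0$, it is at least $-a^2\gamma_k$. The maximum over $\theta$ of $1-\theta^2-R^2A(1-\theta)^2$ is $1/(1+R^2A)$.

(3) The quadratic $\psi$ has leading coefficient $-Q$, where $Q=1-\|\mathbf z\|^2+\sum_k\epsilon_k|R-z_k|^2>0$. Let $\theta$ be its maximizer and put $u_k=e^{-\gamma_k}$. Comparison with $\psi(1)$ gives
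$$\Psi=\sum_ku_k|z_k|^2+Q(1-\theta)^2 .$$
Differentiate $\Psi$ in a direction $\xi\in\mathbb R^K$, and put $P=\sum_ku_k\xi_k\operatorname{Re}\big((R-\bar z_k)w_k\big)$. The mixed derivative of $\psi$ in $\theta$ and this direction is $2P$. Therefore
$$\dot\Psi=-\sum_ku_k\xi_k|w_k|^2,\qquad \ddot\Psi=\sum_ku_k\xi_k^2|w_k|^2+\frac{2P^2}Q .$$
Since $w_k=z_k+(1-\theta)(R-z_k)$, we also have
$$-\dot\Psi=\sum_ku_k\xi_k\operatorname{Re}(\bar z_kw_k)+(1-\theta)P .$$
Cauchy–Schwarz now gives
$$\dot\Psi^2\le\Psi\cdot\Big(\sum_ku_k\xi_k^2|w_k|^2+\frac{P^2}Q\Big)\le\Psi\ddot\Psi .$$

(4) The maximizer for $\mathbf y$ is $\theta=R\sum_k\epsilon_k\operatorname{Re}(R-y_k)/Q$. Since $|R-y_k|\ge R-1$, it satisfies $|\theta|\le R/(R-1)$. Use this $\theta$ for $\mathbf z$. Minkowski's inequality gives
$$\sqrt{1-\Psi_{\mathbf z}}\le\sqrt{1-\Psi_{\mathbf y}}+|\theta|\,\omega\sqrt{2+\textstyle\sum_k\epsilon_k}.$$
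The first two square roots are at most one, and the claim follows. ∎

**Lemma 4.** *Let $I\subseteq[K]$, and let $W$ be a set of queries, none equal to an $\mathbf x_k$ with $k\in I$. There are vectors $\gamma^{\mathbf z}\in[0,\infty)^K$ for $\mathbf z\in W$, supported on $I$, such that for $k\in I$,*
$$\Gamma_k(W)\le\sum_{\mathbf z\in W}\gamma_k^{\mathbf z},\qquad \gamma_k^{\mathbf z}\le-\ln\|\varphi_{\mathbf z}(\mathbf x_k)\|^2,\tag{8}$$
*and*
$$\sum_{\mathbf z\in W}\|\gamma^{\mathbf z}\|_1\le-\sum_{\mathbf z\in W}\ln\Psi_{\mathbf z}(\gamma^{\mathbf z})+K\ln R^2.\tag{9}$$

*Proof.* We process the queries in order and maintain a vector-valued holomorphic function $\Phi$, starting from $\Phi=1$. At the query $\mathbf z$, choose a unit vector $\mathbf a$ with $\Phi(\mathbf z)\in\mathbb C\mathbf a$, and set
$$\phi=\langle\Phi,\mathbf a\rangle,\qquad \Phi'=(\Phi-\phi\,\mathbf a)\oplus\phi\,\varphi_{\mathbf z}.$$
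Then $\Phi'$ vanishes at $\mathbf z$ and at every zero of $\Phi$. Also $\|\varphi_{\mathbf z}\|\|\Phi\|\le\|\Phi'\|\le\|\Phi\|\le1$ pointwise.

For $k\in I$, define $\gamma_k^{\mathbf z}=\ln(\|\Phi(\mathbf x_k)\|^2/\|\Phi'(\mathbf x_k)\|^2)$. The second part of (8) is immediate. For the first part, take the component of the final $\Phi$ in the direction of $\Phi(\mathbf x_k)$.

Consider the matrix
$$G_{jk}=\frac{\langle\Phi(\mathbf x_j),\Phi(\mathbf x_k)\rangle}{1-\langle\mathbf x_j,\mathbf x_k\rangle},\qquad j,k\in I.$$
The inputs are orthogonal, so $G$ is the Gram matrix of the vectors $\Phi(\mathbf x_k)$ plus $r^2\operatorname{diag}G$. With $\phi_k=\phi(\mathbf x_k)$, this gives
$$G\succeq\phi\phi^*+r^2\operatorname{diag}G.\tag{10}$$
Together with Hadamard's inequality, it follows that at every stage
$$0\le\sum_{k\in I}\ln G_{kk}-\ln\det G\le K\ln R^2.\tag{11}$$

By (1), the updated matrix is $G'=G-vv^*$, where
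$$v_k=\frac{\sqrt{1-\|\mathbf z\|^2}\;\phi_k}{1-r\bar z_k}.$$
Thus $|v_k|^2=\epsilon_kG_{kk}$, with $\epsilon_k=1-e^{-\gamma_k^{\mathbf z}}$. For every real $\theta$, we have the identity
$$v_k=\theta\sqrt{1-\|\mathbf z\|^2}\;\phi_k+r\bar w_kv_k .$$
Cauchy–Schwarz and (10) give, for every vector $y$,
$$|y^*v|^2\le(1-\psi(\theta))\Big(|y^*\phi|^2+r^2\sum_kG_{kk}|y_k|^2\Big)\le(1-\psi(\theta))\,y^*Gy .$$
Consequently,
$$\frac{\det G'}{\det G}=1-v^*G^{-1}v\ge\Psi_{\mathbf z}(\gamma^{\mathbf z}).$$
Take logarithms, sum over the queries, and apply (11) to the first and last matrices. This proves (9). ∎

### C. A Converse for All Moments

For $b\ge1$, define
$$\Lambda_k(Z)=-\frac1b\ln\mathrm E\,e^{-b\Gamma_k(Z\cap\mathcal F)},\qquad h(\gamma)=-\frac1b\ln\big(p+qe^{-b\gamma}\big).$$
By independence, $\Lambda_k$ is subadditive over disjoint sets of servers. By Jensen's inequality, $\Lambda_k(Z)\le\mathrm E\,\Gamma_k(Z\cap\mathcal F)$. The function $h$ is concave, and $h(\gamma)\le q\gamma$. Set
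$$c_1=p^{-1/q},\qquad c_b=p^{-1/(qb)}\Big(1+\frac1{pb}\Big)\quad(b>1),\qquad J_b=\max\{s,\ \ln(R^2c_b)\}.$$

**Proposition 1.** *For $b\ge1$ and $\eta>0$, there is a constant $C=C(p,R,b,\eta)$ such that, for all $K$ and every set $Z$ of $N$ queries,*
$$\sum_k\Lambda_k(Z)\le(qJ_b+\eta)N+CK.$$
*By Jensen's inequality, it follows that*
$$\frac1K\sum_k\mathrm E\,e^{-b\Gamma_k(\mathcal F)}\ge e^{-b[(qJ_b+\eta)\lambda+C]}.\tag{12}$$

We first solve the scalar optimization problem behind this bound.

**Lemma 5.** *Let $\gamma\in[0,\infty)^K$, $t\le K$ and $\xi\ge0$. Put $A=\sum_{i\le t}(e^{\gamma_i}-1)+\sum_{i>t}\gamma_i$. If $\|\gamma\|_1\le\ln(1+R^2A)+\xi$, then*
$$\sum_{i\le t}h(\gamma_i)+q\sum_{i>t}\gamma_i\le qJ_b+\frac{\xi}{1-R^2e^{-s}}.$$

*Proof.* Let $j=h/q$. We claim that, for $x\ge0$,
$$e^x-1-j(x)\le c_b\big(e^{x-j(x)}-1\big).\tag{13}$$
Both sides vanish at $0$, and $j'(x)=1/(q+pe^{bx})$. Comparing derivatives, it suffices to show that
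$$e^{j(x)}\Big(1+\frac{1-e^{-x}}{p(e^{bx}-1)}\Big)\le c_b .$$
For $b>1$, use $e^{j(x)}\le p^{-1/(qb)}$, $1-e^{-x}\le x$ and $e^{bx}-1\ge bx$. For $b=1$, the left side is
$$p^{-1/q}\,(1+qe^{-x}/p)^{-1/q}\,(1+e^{-x}/p),$$
which is at most $c_1$ by Bernoulli's inequality. This proves (13).

Put $J=\sum_{i\le t}j(\gamma_i)+\sum_{i>t}\gamma_i$ and $\Pi=\|\gamma\|_1-J\ge0$. By (13) and the superadditivity of $e^x-1$, we have $A\le J+c_b(e^\Pi-1)$. Hence
$$e^{J-\xi}e^\Pi\le1+R^2J+R^2c_b(e^\Pi-1)\le e^\Pi\max\{1+R^2J,\ R^2c_b\}.$$
So either $J\le\ln(R^2c_b)+\xi$, or $J-\ln(1+R^2J)\le\xi$. In the second case, the tangent line at $s$ gives $J\le s+\xi/(1-R^2e^{-s})$. ∎

*Proof of Proposition 1.*

**Step 1: A rough bound.** Choose $\rho\in(0,r/2)$ with $-\ln(r-\rho)^2\le\ln R^2+\eta$. A query is *near* if its distance to some input is less than $\rho$, and *far* otherwise. A near query is near only one input. The constants $C_1,C_2,\dots$ below depend only on $R$ and $\rho$.

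Suppose that every query in $W$ is at distance at least $\rho$ from every input in $I$. By (2) and (8), the numbers $\gamma_k^{\mathbf z}$ are bounded by a constant. Lemma 3(2) then gives
$$1/\Psi_{\mathbf z}(\gamma^{\mathbf z})\le1+C_1\|\gamma^{\mathbf z}\|_1.\tag{14}$$
The logarithm of the right side is at most $\frac12\|\gamma^{\mathbf z}\|_1$ plus a constant. So (8) and (9) imply
$$\sum_{k\in I}\Gamma_k(W)\le\sum_{\mathbf z\in W}\|\gamma^{\mathbf z}\|_1\le C_2(|W|+K).\tag{15}$$

**Step 2: Classes of queries.** We will choose a small $\omega\in(0,1)$ and large integers $M$ and $L$, all independent of $K$ and $N$. Let $t=\min\{K,\lceil\omega^{-2}\rceil\}$, and require $L\ge2t$.

For a far query $\mathbf z$, list the indices $k_1(\mathbf z),\dots,k_K(\mathbf z)$ in decreasing order of $|z_k|$. Let $\hat{\mathbf z}$ be the rearranged vector, so that $|\hat z_i|\le\omega$ for $i>t$. The *local list* of $\mathbf z$ is $(k_1(\mathbf z),\dots,k_t(\mathbf z))$. Partition the unit ball of $\mathbb C^t$ into cells of diameter at most $\omega^2$, with the number of cells bounded in terms of $\omega$. The *shape* of $\mathbf z$ is the cell containing $(\hat z_1,\dots,\hat z_t)$.

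All near queries share one further shape. The local list of a near query consists of the input it is near.

Color the inputs independently and uniformly with $L$ colors. A *class* $Y$ consists of all queries that have a given shape and whose local lists have a given color sequence $\tau$. The number of classes is bounded in terms of $\omega$ and $L$. For a class $Y$, write:

- $n=|Y|$;
- $Y_k$ for the queries in $Y$ whose local list contains $k$, and $n_k=|Y_k|$;
- $I_\tau$ for the inputs whose color does not occur in $\tau$;
- $\Xi(Y)=\sum_{k\notin I_\tau}\Gamma_k(Y\setminus Y_k)$.

We show that every class with no repeated color in $\tau$ satisfies
$$\sum_k\Lambda_k(Y)\le(qJ_b+\eta)\,n+\Xi(Y)+C_3MK.\tag{16}$$
We may assume $n\ge1$.

**Step 3: Near classes.** Apply Lemma 4 with $I=I_\tau$ and $W=Y\cap\mathcal F$. The input that $\mathbf z$ is near lies outside $I$, so Lemma 3(1) gives $\Psi_{\mathbf z}(\gamma^{\mathbf z})\ge(r-\rho)^2$. Therefore
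$$\sum_{k\in I_\tau}\Lambda_k(Y)\le qn(\ln R^2+\eta)+K\ln R^2 .$$
For $k\notin I_\tau$, restrict the expectation to the event that all of $Y_k$ straggles. This gives
$$\Lambda_k(Y)\le\frac{n_k}b\ln\frac1p+\Gamma_k(Y\setminus Y_k).$$
Since $\sum_kn_k=n$ and $q\ln R^2+\frac1b\ln\frac1p\le qJ_b$, we obtain (16).

**Step 4: Average gains in a far class.** Let $W$ contain each query of $Y$ independently with probability $1/M$, and apply Lemma 4 with $I=[K]$. Rearrange the gains by setting $\hat\gamma_i^{\mathbf z}=\gamma^{\mathbf z}_{k_i(\mathbf z)}$, and define
$$\bar\gamma=\frac Mn\,\mathrm E\sum_{\mathbf z\in W}\hat\gamma^{\mathbf z}.$$
This is an average of the vectors $\hat\gamma^{\mathbf z}$, because $\mathrm E|W|=n/M$. By (15),
$$\|\bar\gamma\|_1\le C_2(1+MK/n).\tag{17}$$

Fix a point of the cell, and extend it by zeros to $\mathbf y\in\mathbb C^K$. Lemma 3(4) applies to $\hat{\mathbf z}$ and $\mathbf y$. Combining it with (14) and with $\ln(1+x)\le\frac32x^{2/3}$ gives
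$$\ln\frac{\Psi_{\mathbf y}(\hat\gamma^{\mathbf z})}{\Psi_{\mathbf z}(\gamma^{\mathbf z})}\le\ln\Big(1+C_4\,\omega(1+\|\gamma^{\mathbf z}\|_1)^{3/2}\Big)\le C_5\,\omega^{2/3}(1+\|\gamma^{\mathbf z}\|_1).$$
Insert this into (9), take expectations, and multiply by $M/n$. The convexity in Lemma 3(3), together with (17), yields
$$\|\bar\gamma\|_1\le-\ln\Psi_{\mathbf y}(\bar\gamma)+C_6(\omega^{2/3}+MK/n).$$
Since $y_i=0$ for $i>t$, Lemma 3(2) and Lemma 5 imply
$$\sum_{i\le t}h(\bar\gamma_i)+q\sum_{i>t}\bar\gamma_i\le qJ_b+C_7(\omega^{2/3}+MK/n).\tag{18}$$

**Step 5: Change of measure in a far class.** Split the gain of input $k$ into a local and a nonlocal part:
$$g_k=M\,\mathrm E\sum_{\mathbf z\in W\cap Y_k}\gamma_k^{\mathbf z},\qquad g_k'=M\,\mathrm E\sum_{\mathbf z\in W\setminus Y_k}\gamma_k^{\mathbf z}.$$
By (8), $\mathrm E\,\Gamma_k(W)\le(g_k+g_k')/M$.

Give the queries of $Y$ independent uniform labels in $[0,1]$, and let $Y^\mu$ consist of those with label at most $\mu$. This set is covered by $\lceil\mu M\rceil$ sets, each distributed as $W$. Subadditivity gives
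$$\mathrm E\,\Gamma_k(Y^\mu)\le(\mu+1/M)(g_k+g_k').\tag{19}$$
If $k\in I_\tau$, then $Y_k$ is empty, and (19) with $\mu=q$ gives $\Lambda_k(Y)\le(q+1/M)g_k'$.

Now let $k\notin I_\tau$. Change the response probability of the servers in $Y_k$ to $\mu\in(0,q]$. Under this law, the responding set can be coupled to lie in $Y^\mu\cup(Y\setminus Y_k)$. We use the inequality
$$-\ln\mathrm E_Pe^{-X}\le\mathrm E_{P'}X+\mathrm{KL}(P'\|P).$$
With (19), it gives
$$\Lambda_k(Y)\le\mu g_k+\frac{n_k}b\mathrm{KL}(\mu\|q)+qg_k'+\frac{g_k+g_k'}M+\Gamma_k(Y\setminus Y_k).$$
The minimum of $\mu x+\mathrm{KL}(\mu\|q)/b$ is $h(x)$, attained at $\mu=qe^{-bx}/(p+qe^{-bx})\le q$. The first two terms can therefore be replaced by $n_kh(g_k/n_k)$, which is read as zero when $n_k=0$.

The colors in $\tau$ are distinct, so an input of color $\tau_i$ can occur only in position $i$ of a local list of this class. Summing over the inputs of color $\tau_i$ gives $\sum n_k=n$ and $\sum g_k=n\bar\gamma_i$. By concavity, these inputs contribute
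$$\sum n_kh(g_k/n_k)\le n\,h(\bar\gamma_i).$$
Also $\sum_kg_k'=n\sum_{i>t}\bar\gamma_i$ and $\sum_k(g_k+g_k')=n\|\bar\gamma\|_1$. Hence
$$\sum_k\Lambda_k(Y)\le n\Big(\sum_{i\le t}h(\bar\gamma_i)+q\sum_{i>t}\bar\gamma_i+\frac{\|\bar\gamma\|_1}M\Big)+\Xi(Y).$$
Choose $\omega$ and $M$ so that $C_7\omega^{2/3}+C_2/M\le\eta$. Then (17) and (18) give (16).

**Step 6: Averaging over the coloring.** Fix a shape and a sequence $\tau$. The set $Y\setminus Y_k$ depends only on the colors of inputs other than $k$, and it equals $Y$ when $k\in I_\tau$. The event $k\notin I_\tau$ depends only on the color of $k$, and has probability at most $t/L\le1/2$. Therefore
$$\mathrm E\,\Xi(Y)\le\frac{2t}L\,\mathrm E\sum_{k\in I_\tau}\Gamma_k(Y)\le\frac{2t}L\,C_2(\mathrm E\,n+K).$$
The last step uses (15), which applies with $I=I_\tau$ to both near and far classes.

A class with a repeated color is far, so it contributes at most $C_2(n+K)$ by (15). The expected total number of queries in such classes is at most $Nt^2/L$. Summing over all classes and using the subadditivity of $\Lambda_k$, we get
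$$\sum_k\Lambda_k(Z)\le\Big(qJ_b+\eta+C_2\frac{t^2+2t}L\Big)N+CK,$$
where $C$ does not depend on $K$ or $N$. Choose $L$ large, and run the argument with $\eta/2$ in place of $\eta$. ∎

### D. Proof of Theorem 1

**(a)** Use the full scheme with $m=\lceil\ln^2K\rceil$ and $\gamma=\sigma/m$, where $0<\sigma<s$ is fixed. Condition (6) holds for large $K$, since
$$S_m(\sigma/m)\le(e^\sigma-1)/\sigma<R^2 .$$
By Hoeffding's inequality, every block and every leftover input receives at least $(q-\nu)n$ responses, except with probability at most $Ke^{-2\nu^2n}\to0$. On this event, the leftover inputs are recovered exactly, and Lemma 2 gives
$$\mathcal M_{\mathcal F}\le\exp\Big(-(1-o(1))\,\frac{1-\nu}{1+\nu}\,(q-\nu)\,\sigma\lambda\Big).$$
Take $\nu$ small and $\sigma$ close to $s$.

**(b)** Since $c_b\to1$ as $b\to\infty$ and $s>\ln R^2$, we can fix $b$ with $J_b=s$. Suppose that a scheme for the orthonormal batch has $\Pr(\mathcal M_{\mathcal F}\le e^{-\Gamma})\ge1-\delta$. By (7), the increasing family
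$$\mathcal S=\{\mathcal F:\min_k\Gamma_k(\mathcal F)\ge\Gamma\}$$
has probability at least $1-\delta$.

For each $\mathcal F$, let $V$ be a smallest set of servers with $\mathcal F\cup V\in\mathcal S$. Changing the status of one server changes $|V|$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}|V|\le N$. Since $|V|=0$ with probability at least $1-\delta$, it follows that $\mathrm E|V|\le\sqrt{N/(1-\delta)}$.

Let $P$ be the orthogonal projection onto the span of the queries in $V$. As $\sum_k\|P\mathbf e_k\|^2\le|V|$, all but at most $2|V|$ indices satisfy $\|P\mathbf e_k\|^2\le1/2$. For such an index, the linear function
$$\mathbf z\mapsto\frac{\langle\mathbf z,\mathbf e_k-P\mathbf e_k\rangle}{\|\mathbf e_k-P\mathbf e_k\|}$$
shows that $\Gamma_k(V)\le\ln(2R^2)$. Subadditivity then gives $\Gamma_k(\mathcal F)\ge\Gamma-\ln(2R^2)$. Combining this with (12), we obtain
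$$e^{-b[(qs+\eta)\lambda+C]}\le(2R^2e^{-\Gamma})^b+2\sqrt{\frac{\lambda}{(1-\delta)K}}.$$
If $\lambda\le\ln K/(4b(qs+\eta))$, the left side is at least $e^{-bC}K^{-1/4}$. For large $K$, the last term is less than half of this. Hence $\Gamma\le(qs+\eta)\lambda+C+\ln(4R^2)$. ∎

### E. Proof of Corollary 1

Theorem 1(a) achieves every fixed redundancy $\lambda$ with $qs\lambda>2\ln(1/\varepsilon)$. Conversely, Theorem 1(b) with $\delta=1/2$ shows that every achievable fixed redundancy satisfies
$$2\ln(1/\varepsilon)\le(qs+\eta)\lambda+C,$$
where $C$ does not depend on $\varepsilon$. Let $\varepsilon\to0$, and then $\eta\to0$. ∎

### F. Proof of Theorem 2

The upper bound in (4) follows from (7) and (12) with $b=1$, because $qJ_1=\max\{qs,\ \ln(1/p)+q\ln R^2\}$.

For the lower bound, replication has expected loss at most $p^{\lfloor\lambda\rfloor}$. Next, use the full scheme with fixed $m$ and fixed $\gamma<\gamma_m$. By Lemma 2, each coded input has expected worst-case squared error at most
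$$\Big(p+qe^{-\frac{1-\nu}{1+\nu}\gamma}\Big)^n .$$
Each leftover input has the smaller bound $p^n$. Since $n=(1-o(1))m\lambda$, letting $\nu\to0$ and $\gamma\to\gamma_m$ gives $\underline E\ge E_m$.

The number $\sigma=m\gamma_m$ is the positive root of $e^\sigma=1+R^2m(e^{\sigma/m}-1)$. The implicit function theorem in the variable $1/m$ gives
$$m\gamma_m=s+\frac{s^2}{2m(s+R^{-2}-1)}+\mathcal O(m^{-2}),$$
where $s+R^{-2}-1=R^{-2}e^s-1>0$. Since $-\ln(p+qe^{-x})=qx-\frac12pqx^2+\mathcal O(x^3)$, we obtain
$$E_m=qs+\frac{qs^2}{2m}\Big(\frac1{s+R^{-2}-1}-p\Big)+\mathcal O(m^{-2}).$$
This proves part (b), and also shows that $\underline E\ge qs$ for all $p$ and $R$. By (3), the condition in part (a) is equivalent to $qs\ge\ln(1/p)+q\ln R^2$, and then the two bounds coincide. ∎
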